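# THE LIMITING ERROR IN OPTIMAL CONTROL OF AN UNKNOWN LINEAR PROCESS

Claude

*Autonomous unpublished manuscript*

A Bayesian agent with discount factor $\delta$ controls a linear regression with unknown coefficients. For the simple regression with normal shocks and a fixed smooth prior, the limit of the optimal actions misses the full-information optimum by an amount of exact order $(1-\delta)^{1/4}$. The agent's total experimentation has exact order $(1-\delta)^{-1/2}$. For general priors, general shocks and any number of regressors, the covariance of the limiting belief is bounded, and the constant in the bound is best possible at every discount factor. No concavity is assumed.

## 1. INTRODUCTION

An agent who chooses the regressor in a regression also chooses how much he will learn from it. If he discounts the future he may settle on a wrong action. The economic importance of this possibility depends on the size of the mistake, which is the subject of this paper.

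Kiefer and Nyarko (1989, Theorem 5.1) show, for one regressor and a strictly concave reward, that optimal actions converge to the action that is myopically best under the limiting belief. Easley and Kiefer (1988) and Aghion, Bolton, Harris and Jullien (1991) obtain related limit properties in more general models. That the limit can be wrong goes back to Rothschild (1974) and McLennan (1984); see also Loertscher and McLennan (2012). The closest work is that of Kaji, Kandori and Yamamoto (2026a, b). With a normal prior and normal shocks, they prove that at regular parameters an optimizing agent almost surely fails to learn the slope. Their theorem holds for each fixed discount factor and does not measure the error. In the other direction, Aghion et al. (1991) and, for finite action sets, Fudenberg and He (2026) give conditions under which losses vanish as the agent becomes patient.

Our main result, Theorem 4.1, determines the order of the error from both sides. After division by $(1-\delta)^{1/4}$, every limit distribution of the error is a scale mixture of normal distributions, with a strictly positive variance that has an explicit upper bound. The prior is held fixed and need not be conjugate.

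The upper bound on the order is what the square-root regret rates of dynamic pricing would suggest (Keskin and Zeevi 2014). The lower bound does not follow from such rates. Discounted payoffs are almost unaffected by behavior long after date $1/(1-\delta)$, so there are policies arbitrarily close to optimal that learn everything. One must control the exactly optimal policy over the whole future, uniformly in $\delta$.

Section 2 describes the model. Section 3 bounds the limiting covariance in the general model and shows that the bound is sharp. Section 4 specializes to the simple regression and states the main theorem. Section 5 gives examples. Proofs are in the Appendix.

## 2. THE MODEL: BELIEFS, POLICIES AND REWARDS

At dates $t=0,1,\dots$ the agent chooses $x_t$ in a compact set $X\subset\mathbb R^k$ and observes

$$y_t=\alpha+\beta'x_t+\varepsilon_t. \tag{2.1}$$

The parameter $\theta=(\alpha,\beta,\phi)$ lies in a Euclidean space and has prior $\mu_0$. Given $\theta$, the shocks are independent with a nondegenerate mean-zero law $p_\phi$, which is weakly continuous in $\phi$. Utility is $u(x_t,y_t)$. We assume throughout:

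CONDITION (M). *The function $u$ is continuous and $|u(x,y)|\le C(1+y^2)$. The function $W(\theta)=1+\alpha^2+|\beta|^2+\int\varepsilon^2dp_\phi$ is continuous and $\mu_0$-integrable.*

Let $\mathcal F_t$ be generated by the observations before date $t$, and write $E_t$ for expectation given $\mathcal F_t$. Let $\mu_t$ be the posterior given $\mathcal F_t$, for $t\le\infty$. Define

$$R(x,\theta)=\int u(x,\alpha+\beta'x+\varepsilon)\,p_\phi(d\varepsilon),\qquad r(x,\mu)=\int R(x,\theta)\,\mu(d\theta).$$

A policy makes $x_t$ measurable with respect to $\mathcal F_t$. It is optimal if it maximizes $E\sum_t\delta^tR(x_t,\theta)$, where $0<\delta<1$. Our results apply to every optimal policy.

The Fisher information of a shock law $p$ is

$$I(p)=\sup\Big\{\Big(\int\psi'dp\Big)^2:\ \int\psi\,dp=0,\ \int\psi^2dp=1\Big\},$$

where $\psi$ ranges over bounded $C^1$ functions with bounded derivative. It is finite exactly when $p$ has an absolutely continuous density with $\int(p')^2/p<\infty$, and it then equals this integral (Huber 1981, Section 4.4).

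Our running example is $u(x,y)=y-|x|^2/2$. An agent who knew $\theta$ would choose $x=\beta$ whenever this is feasible.

## 3. LIMITING BELIEFS

Part (i) of the next theorem is a version of the results of Easley and Kiefer (1988) and Kiefer and Nyarko (1989). The contribution is part (ii).

THEOREM 3.1. *Under an optimal policy, with probability one, every limit point $\hat x$ of $\{x_t\}$ has the following properties.*

(i) *It maximizes $r(\cdot,\mu_\infty)$. All parameters in the support of $\mu_\infty$, including the true one, give the same mean $\hat y=\alpha+\beta'\hat x$ and the same shock law $p$.*

(ii) *Suppose that $\hat x$ is interior, that $I(p)<\infty$, and that $U(x,y)=\int u(x,y+\varepsilon)p(d\varepsilon)$ is $C^2$ near $(\hat x,\hat y)$. Put $q=U_y(\hat x,\hat y)$ and $H=-\int R_{xx}(\hat x,\theta)\mu_\infty(d\theta)$. Then, in the positive semidefinite order,*

$$2|q|\sqrt{\frac{\delta I(p)}{1-\delta}}\ \operatorname{Cov}_{\mu_\infty}(\beta)\preceq H. \tag{3.1}$$

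Myopic optimality gives only $H\succeq0$. The next result is a converse to (3.1).

THEOREM 3.2. *Let the shock law $p$ and the value of $\alpha+\beta'\hat x$ be known under $\mu_0$, with $I(p)<\infty$. Suppose that either the shocks and the prior are normal, or $\beta$ takes two values with equal probabilities. Suppose also that, for a number $q$, a positive definite $H_0$ and all feasible $w$,*

$$R(\hat x+w,\theta)-R(\hat x,\theta)\le q(\beta-E\beta)'w-\tfrac12w'H_0w\qquad\mu_0\text{-a.s.} \tag{3.2}$$

*If (3.1) holds with $\mu_0,H_0$ in place of $\mu_\infty,H$, then choosing $\hat x$ forever is optimal.*

In the running example, with $\hat x=E\beta$ interior, (3.2) is an equality and $H_0=H$. For these priors, (3.1) is therefore necessary and sufficient for the constant action to be optimal. Thus the constant 2 cannot be increased for any $\delta$, any $k$, or any shock law with finite Fisher information. Conditions on patience that separate more from less experimentation in two-state models appear in McLennan (1984) and Keller and Rady (1999).

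## 4. THE SIZE OF THE LIMITING ERROR

The priors in Theorem 3.2 are degenerate, and those attaining equality depend on $\delta$. We now fix a prior with a density and let the agent become patient.

CONDITION (N). *We have $k=1$, $X$ is an interval, and the shocks are standard normal. The function $U(x,y)=Eu(x,y+\varepsilon)$ is $C^\infty$, and each derivative grows at most polynomially in $y$. The prior on $\theta=(\alpha,\beta)$ has a $C^\infty$ density $f$. For some $c>0$, $f$ and each of its derivatives are $O(e^{-c|\theta|^2})$.*

Any known shock variance can be scaled to one. The condition admits nondegenerate normal priors, their finite mixtures, and all smooth densities with compact support.

Call $\theta$ *regular* if $f(\theta)>0$, the function $R(\cdot,\theta)$ has a unique maximizer $x^*$, this maximizer is interior, and

$$h=-R_{xx}(x^*,\theta)>0,\qquad q=U_y(x^*,\alpha+\beta x^*)\ne0.$$

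Apart from positivity of $f$, these are the interior regularity conditions of Kaji et al. (2026b). The regular parameters form an open set $\Theta^*$, which we assume is nonempty. On it define the continuous positive function

$$\gamma=\min\Big\{\frac12,\ \inf_{x\ne x^*}\frac{2[R(x^*,\theta)-R(x,\theta)]}{h(x-x^*)^2}\Big\}.$$

The infimum measures the cost of distant experiments relative to nearby ones. If $R$ is quadratic in $x$, then $\gamma=1/2$.

At regular parameters the actions converge almost surely. Indeed, by Theorem 3.1(i), two distinct limit points would identify $\theta$, and both would then maximize $R(\cdot,\theta)$. Write $x_\infty$ for the limit, and measure total experimentation by

$$S_\delta=\sum_{t\ge0}(x_t-x_\infty)^2.$$

THEOREM 4.1. *Assume Condition (N), and choose any optimal policy for each $\delta$. Conditional on $\theta\in\Theta^*$, every sequence $\delta\to1$ has a subsequence along which*

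$$\Big(\theta,\ \sqrt{1-\delta}\,S_\delta,\ \frac{x_\infty-x^*}{(1-\delta)^{1/4}}\Big)\ \Longrightarrow\ \Big(\theta,\ \frac{|q|}{h}\Lambda,\ \sqrt{\frac{|q|}{h\Lambda}}\,Z\Big) \tag{4.1}$$

*in distribution. Here $Z$ is standard normal and independent of $(\theta,\Lambda)$, and almost surely*

$$2\le\frac1{\sqrt{\gamma(1-\gamma)}}\le\Lambda<\infty. \tag{4.2}$$

The main assertion is that $\Lambda$ is finite. An infinite future supplies no more information about the slope, in order of magnitude, than the first $1/(1-\delta)$ periods.

COROLLARY 4.2. *Under the same assumptions, for each $\epsilon>0$ there is a $C$ such that, for all $\delta$ close to one,*

$$P\Big(C^{-1}\le\frac{|x_\infty-x^*|}{(1-\delta)^{1/4}}\le C\ \Big|\ \theta\in\Theta^*\Big)\ge1-\epsilon.$$

*The permanent expected loss $\mathcal L_\delta=\lim_tE[\max_xR(x,\theta)-R(x_t,\theta)]$ exists. For $\delta$ close to one it lies between two positive constant multiples of $\sqrt{1-\delta}$.*

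## 5. EXAMPLES

*Quadratic cost.* In the running example with $k=1$, we have $q=h=1$. An informal calculation balances the cost $S/2$ of one initial experiment against the subsequent loss $1/[2S(1-\delta)]$, and suggests $\Lambda=1$. By (4.2), the optimizing agent eventually accumulates at least twice that much information.

*Monopoly.* Let $u(x,y)=xy$, with positive prices. At a regular parameter, $q=x^*$ and $h=2|\beta|$. The permanent loss of revenue per period, divided by $\sqrt{1-\delta}$, has limit distributions of the form $x^*Z^2/(2\Lambda)$, with $2\le\Lambda<\infty$.

*The example of Kiefer and Nyarko.* Their Section 6 takes $u=-(y-y^*)^2-x^2$ and standard normal shocks. The agent believes that $\beta\sim N(1,1)$, and knows that the mean outcome at an interior action $\hat x$ is $y^*-\hat x$. They argue that staying at $\hat x$ is optimal for small $\delta$, under a smoothness assumption on the value function that they leave unproved. Here

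$$R(\hat x+w,\theta)-R(\hat x,\theta)=2\hat x(\beta-1)w-(1+\beta^2)w^2,$$

so $q=2\hat x$, $H_0=2$ and $H=6$. By Theorems 3.1 and 3.2, staying is optimal if $\delta\le1/(1+4\hat x^2)$ and is not optimal if $\delta>9/(9+4\hat x^2)$. No assumption on the value function is needed.

## 6. CONCLUSION

A patient optimizing agent ends with an error of order $(1-\delta)^{1/4}$, and pays a permanent cost of order $(1-\delta)^{1/2}$ per period. The sharp bound on his residual uncertainty holds for general priors and shocks in any dimension. The matching lower bound for a fixed prior has been proved only for one regressor and normal shocks. We have not identified the distribution of $\Lambda$, or shown that it is the same along all subsequences.

## APPENDIX

PROOF OF THEOREM 3.1. By martingale convergence, almost surely $\mu_t\to\mu_\infty$ weakly and $\int Wd\mu_t\to\int Wd\mu_\infty$. Hence integrals of continuous functions of order $W$ converge, and $r(\cdot,\mu_t)\to r(\cdot,\mu_\infty)$ uniformly. Put $M_\infty=\max_xr(x,\mu_\infty)$.

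Call a policy $\pi$ continuous if its actions are continuous functions of earlier outcomes. Its value $V_\pi(\theta)$ is continuous and bounded by $CW(\theta)$. The agent could start $\pi$ afresh at date $t$, so optimality gives, almost surely,

$$\int V_\pi d\mu_t\le E_t\sum_{s\ge t}\delta^{s-t}R(x_s,\theta)\le r(x_t,\mu_t)+\frac{\delta}{1-\delta}E_tM_\infty.$$

One null set serves for all $\pi$, because the family $\{V_\pi\}$ is separable under locally uniform convergence. Pass to the limit along a subsequence with $x_t\to\hat x$. Constant policies show that $r(\hat x,\mu_\infty)=M_\infty$. Consequently

$$\int V_\pi d\mu_\infty\le\frac{r(\hat x,\mu_\infty)}{1-\delta}\quad\text{for every continuous }\pi. \tag{A.1}$$

Take bounded continuous functions $g(\theta)$ and $j(y)$, and let $F(x,\theta)$ be the mean of $j(y)$ given $(x,\theta)$. Then

$$\operatorname{Cov}_{\mu_t}(g,F(x_t,\cdot))=E_t[(E_{t+1}g-E_tg)j(y_t)].$$

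This tends to zero almost surely, since the conditional variances of the increments of a bounded martingale are summable. Thus $\operatorname{Cov}_{\mu_\infty}(g,F(\hat x,\cdot))=0$. Let $g$ and $j$ range over countable measure-determining families. It follows that the law of $y$ at $\hat x$ is constant on the support of $\mu_\infty$. That support contains $\theta$ almost surely, and the shocks have mean zero. This proves (i).

For (ii), fix such a pair $(\hat x,\mu_\infty)$, and take expectations with $\mu_\infty$ as the prior. Fix a direction $v$, and put $b=(\beta-E\beta)'v$ and $s=Eb^2$. Fix $\psi$ as in the definition of $I(p)$, put $\iota=\int\psi'dp$, and choose $a$ with $a^2=(1-\delta)/\delta$.

Consider the continuous policy that plays $\hat x+\kappa w_tv$ for $t<N$ and $\hat x$ afterwards, where

$$w_0=1,\qquad w_{t+1}=w_t\big[1+a\psi(y_t-\hat y-\kappa w_tE\beta'v)\big].$$

It is feasible for small $\kappa$. The argument of $\psi$ equals $\varepsilon_t+\kappa w_tb$. As $\kappa\to0$, $w_t$ converges boundedly to a variable independent of $\theta$, with second moment $(1+a^2)^t=\delta^{-t}$. Dominated convergence gives

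$$E[w_{t+1}b]=E[w_tb]+\kappa a\iota s\delta^{-t}+o(\kappa),$$

and so $E[w_tb]=\kappa\iota s(\delta^{-t}-1)/a+o(\kappa)$.

By the first-order condition at $\hat x$,

$$R(\hat x+zv,\theta)-R(\hat x,\theta)=zqb+\tfrac12z^2v'R_{xx}(\hat x,\theta)v+o(z^2).$$

The remainder is bounded by $Cz^2(1+|\beta|^2)$, because $U$ is locally $C^2$ and has quadratic growth. The policy therefore gains

$$\kappa^2\sum_{t<N}\Big[\frac{q\iota s}{a}(1-\delta^t)-\frac12v'Hv\Big]+o(\kappa^2)$$

over the constant action. By (A.1) the sum is nonpositive. Divide by $N$, let $N\to\infty$, and optimize over $\psi$ and the sign of $a$. This gives (3.1). Q.E.D.

PROOF OF THEOREM 3.2. A linear change of coordinates makes $H_0$ the identity. Let $\Sigma$ be the prior covariance of $\beta$. For any policy put $w_t=x_t-\hat x$ and $d_t=q(E_t\beta-E\beta)$. We claim that

$$E_t|d_{t+1}-d_t|^2\le q^2I(p)\|\Sigma\|^2|w_t|^2\le\frac{1-\delta}{4\delta}|w_t|^2.$$

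The second inequality is the hypothesis. In the normal case, the first follows from the updating formula and the decrease of the posterior covariance.

In the two-point case, write $\beta=E\beta\pm b$. Let $\varpi$ be the current probability of the plus sign, and let $p_\pm$ be the two outcome densities. The conditional variance of the next posterior probability is

$$\int\frac{\varpi^2(1-\varpi)^2(p_+-p_-)^2}{\varpi p_++(1-\varpi)p_-}\le\varpi(1-\varpi)\int(\sqrt{p_+}-\sqrt{p_-})^2\le\tfrac14I(p)(b'w_t)^2.$$

Here we used Cauchy–Schwarz and $\int((\sqrt p)')^2=I(p)/4$. Since $\Sigma=bb'$, the claim follows.

Martingale increments are orthogonal, so $\sum\delta^tE|d_t|^2\le\frac14\sum\delta^tE|w_t|^2$. By (3.2), the gain over the constant action is at most

$$\sum\delta^tE[w_t'd_t-|w_t|^2/2]\le\sum\delta^tE[|d_t|^2-|w_t|^2/4]\le0.\qquad\text{Q.E.D.}$$

*Comment on the Proof of Theorem 4.1.* Put $T=1/(1-\delta)$. We follow the slope precision $J$ and a gap $d$ between the myopic action and a nearly uninformative action. When the gap is small, the problem is approximately linear-quadratic. Below a critical precision of order $\sqrt T$, further experimentation has substantial value (Lemma A.3). Above it, the optimal policy is nearly linear in the gap (Lemma A.4), and learning about the slope dies out (Lemma A.5). Finally, a state with a small gap and little value of experimentation is reached within $O(T)$ periods (Lemma A.6).

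Multiplicative contraction of a gap is the mechanism in Kaji et al. (2026a, b), and is related to the trap of McLennan (1984). Here it must be established down to the critical precision, where the optimal policy is far from myopic.

*Reduction to Normal Beliefs.*

Let $\varphi$ be the ratio of $f$ to the density of two independent $N(0,1/c)$ variables. Then $\tilde R=\varphi R$ is bounded, as is each of its derivatives. Every policy has the same value in the original problem as in the problem with this normal prior and reward $\tilde R$. Until the end of the proof, probabilities and expectations refer to the latter problem.

The posterior $N(m,\Sigma)$ is described by a state $z=(m,\bar x,n,J)$. Under it, $\alpha+\beta\bar x$ and $\beta$ are independent, with variances $1/n$ and $1/J$. Initially $\bar x=0$ and $n=J=c$. With $v_t=x_t-\bar x_t$, Bayes' rule gives

$$n_{t+1}=n_t+1,\qquad \bar x_{t+1}=\bar x_t+\frac{v_t}{n_{t+1}},\qquad J_{t+1}=J_t+\frac{n_t}{n_{t+1}}v_t^2,$$

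$$m_{t+1}=m_t+K_t\xi_t,\quad \Sigma_{t+1}=\Sigma_t-K_tK_t',\quad K_t=\frac{(1,0)'/n_t+(-\bar x_t,1)'v_t/J_t}{\sqrt{1+1/n_t+v_t^2/J_t}}.$$

The forecast error $\xi_t$ is standard normal and independent of $\mathcal F_t$. We consider only reachable states, in which $\bar x$ is bounded and $c\le J\le Cn$. For every number $x$,

$$J_{t+1}+n_{t+1}(\bar x_{t+1}-x)^2=J_t+n_t(\bar x_t-x)^2+(x_t-x)^2. \tag{A.2}$$

Taking traces and using Doob's inequality gives

$$\sum_{s\ge t}|K_s|^2\le C/J_t,\qquad E_t\sup_{s\ge t}|m_s-m_t|^2\le C/J_t. \tag{A.3}$$

Now let $r(x,z)$ be the posterior mean of $\tilde R(x,\theta)$, and let $V$ be the value function. Define

$$M=\max_xr(x,z),\qquad \ell(x)=M-r(x,z),\qquad \Omega=V-TM,\qquad D=E_z\max_x\tilde R(x,\theta)-M.$$

Thus $\ell$ is the current cost of experimenting, and $\Omega$ is the option value of future information. We have $0\le\Omega\le TD\le CT$.

Rewards are bounded and continuous and transitions are weakly continuous. Hence Bellman's equation holds, and optimal policies attain its maximum almost surely. With $\ell_t=\ell(x_t)$, it reads

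$$\Omega_t\ge-\ell_t+\delta T(E_tM_{t+1}-M_t)+\delta E_t\Omega_{t+1}, \tag{A.4}$$

with equality under an optimal policy. In that case $\ell_t+\Omega_t/T=\delta(E_tV_{t+1}-V_t)$. Summing from any initial state gives the undiscounted bound

$$E\sum_{t\ge0}(\ell_t+\Omega_t/T)\le TD. \tag{A.5}$$

*Local Expansions.*

Fix a regular $\theta^\circ$, and put $x^\circ=x^*(\theta^\circ)$. Evaluate $A=q/h$, $\gamma$ and $b^\circ=\gamma(1-\gamma)$ at $\theta^\circ$. Scale $\tilde R$ so that $\tilde R_{xx}(x^\circ,\theta^\circ)=-1$.

By the heat equation, $r$ is smooth in $(x,m,\Sigma)$ up to the boundary of the positive semidefinite cone. Near $(\theta^\circ,0)$ it has a unique smooth maximizer $g=G(m,\Sigma)$, with $G(m,0)=x^*(m)$. Taylor's formula gives

$$2\ell(x)=\Gamma(x,m,\Sigma)(x-g)^2, \tag{A.6}$$

where $\Gamma$ is continuous, $\Gamma(\cdot,\theta^\circ,0)\ge\gamma$, and $\Gamma(x^\circ,\theta^\circ,0)=1$. Write $G_\alpha,G_\beta$ for the derivatives in $m$. Since $R_{x\beta}-xR_{x\alpha}=U_y$, we have $G_\beta-x^\circ G_\alpha=A$ at $(\theta^\circ,0)$.

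Call a state *local* if $|m-\theta^\circ|$, $|\bar x-x^\circ|$ and $1/J$ are below a sufficiently small fixed constant. In local states, $\Gamma$ and $|G_\beta-\bar xG_\alpha|$ are bounded away from zero. Also $D\le C/J$, because the loss from using $x^*(m)$ at $\theta$ is at most $C|\theta-m|^2$.

Put $B=G_\alpha/(G_\beta-\bar xG_\alpha)$. Using cutoffs, extend $G$ to a bounded function with two bounded derivatives, and extend $B$ to a bounded Lipschitz function of $(m,\Sigma,\bar x)$. Define

$$w_t=v_t+B_tJ_t/n_t,\qquad d_t=g_t-\bar x_t+B_tJ_t/n_t.$$

Both are bounded, and $w_t-d_t=x_t-g_t$. At a local state, Taylor's formula gives

$$g_{t+1}-g_t=a_tw_t\xi_t+O\big(|K_t|^2(1+\xi_t^2)\big),\qquad |K_t|\le C\Big(\frac1{n_t}+\frac{|w_t|}{J_t}\Big), \tag{A.7}$$

where

$$a_t=\frac{G_\beta-\bar x_tG_\alpha}{J_t\sqrt{1+1/n_t+v_t^2/J_t}}.$$

The increment of $B_t$ is at most $C(|K_t|(1+|\xi_t|)+|v_t|/n_t)$ in absolute value. Hence the increments of $\bar x_t$ and of $B_tJ_t/n_t$ are at most $C(1+|\xi_t|)(|w_t|/n_t+J_t/n_t^2)$. It follows that

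$$d_{t+1}=d_t+a_tw_t\xi_t+e_t,\quad |e_t|\le(1+\xi_t^2)\bar e_t,\quad \bar e_t=C\Big(\frac{|w_t|}{n_t}+\frac{w_t^2}{J_t^2}+\frac{J_t}{n_t^2}\Big). \tag{A.8}$$

LEMMA A.1. (a) *For adapted $j_t\ge0$, $E(\sum(1+\xi_t^2)j_t)^2\le CE(\sum j_t)^2$.*

(b) *Suppose adapted processes satisfy $Y_t=Z_t+\sum_{s<t}c_sY_s\xi_s$, with $|c_s|\le\bar c$. Then $E\max_{t\le N}Y_t^2\le2e^{8N\bar c^2}E\max_{t\le N}Z_t^2$.*

PROOF. For (a), write the sum as $2\sum j_t$ plus a martingale with variance $2E\sum j_t^2$. For (b), Doob's inequality gives

$$E\max_{t\le N}Y_t^2\le2E\max_{t\le N}Z_t^2+8\bar c^2\sum_{s<N}EY_s^2.$$

Apply Gronwall's inequality. Q.E.D.

*Quiet States.*

We now consider sequences of problems, resetting the date to zero in each. Letters without a time subscript refer to the initial state. A sequence is *quiet with index $b$* if

$$T\to\infty,\quad m\to\theta^\circ,\quad \bar x\to x^\circ,\quad \frac{J^2}n\to0,\quad Jd^2\to0,\quad \frac{TA^2}{J^2}\to b\in[0,\infty).$$

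In particular, $J\to\infty$ and $T=O(J^2)$.

We use the following convention. A limit statement proved for every sequence of a given kind holds uniformly over sets of states and policies from which every selection has a subsequence of that kind. Otherwise one could select a sequence of counterexamples. This allows such statements to be applied conditionally at random states.

For a quiet sequence put

$$\eta=J^{7/2}/n^2,\qquad \rho=|d|+\eta,\qquad \tau=\inf\{t:|m_t-m|\ge J^{-1/4}\text{ or }J_t\ge J^{5/4}\}.$$

Note that $J\rho^2\to0$. Under any policy,

$$\sum_{t<\tau}v_t^2\le CJ^{5/4},\qquad \sum_{t<\tau}(w_t-v_t)^2\le CJ^{5/2}/n=o(J^{1/2}). \tag{A.9}$$

By Cauchy–Schwarz, $|\bar x_t-\bar x|\le C(J^{5/4}/n)^{1/2}\to0$ for $t\le\tau$. Uniformly for $t<\tau$, therefore, the state is local, $d_t\to0$, $a_t=(A+o(1))/J_t$, and $J_t/n_t^2=o(\eta/J^2)$. We also have, uniformly for $t<\tau$,

$$2\delta T(E_tM_{t+1}-M_t)=b(J/J_t)^2w_t^2+o(w_t^2+\eta^2), \tag{A.10}$$

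$$T(E_td_{t+1}^2-d_t^2)\le bw_t^2+o(w_t^2+d_t^2+\eta^2). \tag{A.11}$$

To verify (A.10), note that $E_tM_{t+1}-M_t=E_t[M_{t+1}-r(g_t,z_{t+1})]$. On the event $|K_t\xi_t|\le J^{-1/4}$, the integrand is $(\frac12+o(1))(g_{t+1}-g_t)^2$, by (A.6). The complementary event has probability at most $CJ|K_t|^4$, and both expressions are bounded there. Now use (A.7) and $TJ|K_t|^4=o(w_t^2+\eta^2)$.

To verify (A.11), square (A.8). Then use $T|d_t|\bar e_t=o(w_t^2+d_t^2+\eta^2)$ and $\sqrt T\bar e_t=o(|w_t|+\eta)$.

LEMMA A.2. *Take a quiet sequence, any policies and a fixed $\lambda$. Let $\sigma\le\tau$ be stopping times bounded by $N=O(J^2)$, with $J_t/J\to1$ uniformly for $t<\sigma$. Suppose that*

$$E\sum_{t<\sigma}(w_t-\lambda d_t)^2=o(J^2\Delta),\qquad\text{where }\Delta=\eta^2+E\max_{t\le\sigma}d_t^2.$$

*Put $\Pi_t=\prod_{s<t}(1+\lambda A\xi_s/J)$. Then*

$$E\max_{t\le\sigma}(d_t-d\Pi_t)^2=o(\rho^2),\qquad \Delta=O(\rho^2),\qquad E\sum_{t<\sigma}w_t^2=O(J^2\rho^2).$$

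PROOF. The hypothesis gives $E\sum_{t<\sigma}w_t^2=O(J^2\Delta)$. Apply Lemma A.1(b) to $d_t-d\Pi_t$, stopped at $\sigma$. The increments of $Z$ are $(a_tw_t-\lambda Ad_t/J)\xi_t+e_t$. The first terms form a martingale with second moment $o(\Delta)$. By Lemma A.1(a), Cauchy–Schwarz and (A.9),

$$E\Big(\sum_{t<\sigma}|e_t|\Big)^2\le C(n^{-1}+J^{-11/4})E\sum_{t<\sigma}w_t^2+o(\eta^2)=o(\Delta).$$

Hence $E\max_{t\le\sigma}(d_t-d\Pi_t)^2=o(\Delta)$. Since $E\max_{t\le N}\Pi_t^2=O(1)$, we get $\Delta\le C\rho^2+o(\Delta)$. All three claims follow. Q.E.D.

LEMMA A.3. *Take a quiet sequence with index $b$.*

(a) *If $0\le\chi<1/2$ and $\chi(1-\chi)\le b$, then*

$$2\Omega\ge\kappa Td^2-o(T\rho^2) \tag{A.12}$$

*with $\kappa=\chi/(1-\chi)$. If $b>1/4$, this holds for every fixed $\kappa$.*

(b) *If $b>b^\circ$, then $\liminf\Omega/J>0$.*

PROOF. (a) Fix $\lambda$ and $L$. Choose $\zeta\to0$ with $J\rho^2+J^{-1/2}=o(\zeta)$. Play $w_t=\lambda d_t$, which is feasible before $\tau$. Let $\sigma$ be the least of $\tau$, $\lfloor LT\rfloor$, and the first date with $J_t>(1+\zeta)J$.

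Lemma A.2 and (A.9) give $E(J_\sigma-J)=o(\zeta J)$. Together with (A.3), this shows that $P(\sigma<\lfloor LT\rfloor)\to0$. Iterate (A.4), using (A.6), (A.10) and $\Omega_\sigma\ge0$, to obtain

$$2\Omega\ge[b\lambda^2-(\lambda-1)^2]E\sum_{t<\sigma}\delta^td_t^2-o(T\rho^2).$$

Replace $d_t$ by $d\Pi_t$. For $t\le LT$, the fourth moments of $\Pi_t$ are bounded and $E\Pi_t^2=e^{b\lambda^2t/T}+o(1)$. Thus (A.12) holds with

$$\kappa=[b\lambda^2-(\lambda-1)^2]\int_0^Le^{(b\lambda^2-1)s}ds.$$

Let $L\to\infty$, taking $\lambda=1/(1-\chi)$ for the first claim and $\lambda=2$ for the second.

(b) There are a $\kappa\ge0$ allowed by (a) and an action $x'\ne x^\circ$ such that

$$b(1+\kappa)>\gamma':=\Gamma(x',\theta^\circ,0).$$

This is immediate if $b>1/4$. Otherwise $\gamma<1/2$, so $\gamma=\inf_x\Gamma(x,\theta^\circ,0)$. Choose $\chi\in(\gamma,1/2)$ with $\chi(1-\chi)\le b$. Then $b(1+\kappa)\ge\chi>\gamma$, as required.

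Suppose that $\Omega/J\to0$ along a subsequence. Choose $\zeta\to0$ with $\Omega/J+J\rho^2+1/J=o(\zeta)$. Play $x'$ for $N=\lceil\zeta J/(x'-x^\circ)^2\rceil$ periods, stopping earlier if $\tau$ occurs. Since $b>0$, we have $\delta^N\to1$. Also $P(\tau\le N)\to0$, and during the experiment $J_t/J\to1$ and $w_t\to x'-x^\circ$ uniformly.

The first two terms on the right of (A.4) therefore contribute $\frac12(b-\gamma'+o(1))\zeta J$ in total. By (A.8), $\sqrt{J/\zeta}\,d_N$ converges in law to $N(0,A^2)$. For fixed $C'$, the terminal states with $\tau>N$ and $Jd_N^2\le C'\zeta$ are quiet with index $b$. Apply (A.12) to these, use $\Omega\ge0$ for the rest, and let $C'\to\infty$. This yields

$$\liminf\frac{2\Omega}{\zeta J}\ge b-\gamma'+\kappa b>0,$$

contrary to the choice of $\zeta$. Q.E.D.

LEMMA A.4. *Take a quiet sequence with index $b<b^\circ$. Let $\chi\in[0,\gamma)$ solve $\chi(1-\chi)=b$, and put $\lambda=1/(1-\chi)$. Under optimal policies,*

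$$E\sum_{t<\tau}\delta^t(w_t-\lambda d_t)^2=o(T\rho^2).$$

PROOF. Denote the left side by $\mathcal E$. Let $\mathcal W$ and $\mathcal D$ be the corresponding expected discounted sums of $w_t^2$ and $d_t^2$. Put $\mathcal S=\mathcal W+\mathcal D+T\rho^2$, which is finite.

We first show that $E[\delta^\tau\Omega_\tau;\tau<\infty]=o(\mathcal S)$. If $|m_\tau-m|<J^{-1/4}$, then $z_\tau$ is local and $J_\tau\ge J^{5/4}$. In this case $\Omega_\tau\le CTJ^{-5/4}$, while $\sum_{t<\tau}w_t^2\ge J^{5/4}/2$ by (A.9). These exits contribute at most $CTJ^{-5/2}\mathcal W=o(\mathcal W)$.

For the other exits, introduce an independent time $N$ with $P(N\ge t)=\delta^t$. Markov's inequality and Burkholder's inequality for conditionally normal increments give

$$E[\delta^\tau;|m_\tau-m|\ge J^{-1/4}]\le J^2E|m_{\tau\wedge N}-m|^8\le CJ^2E\Big(\sum_{t<\tau\wedge N}|K_t|^2\Big)^4.$$

By (A.3) and (A.7), the last expression is at most $CJ^2(n^{-4}+J^{-5}\mathcal W)$. Since $\Omega_\tau\le CT$, these exits also contribute $o(\mathcal S)$.

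Next, uniformly before $\tau$,

$$2\ell_t\ge\chi w_t^2-(\lambda-1)d_t^2+(\gamma-\chi)(w_t-\lambda d_t)^2-o(w_t^2+d_t^2). \tag{A.13}$$

If $|w_t|>|d_t|^{1/2}$, then $d_t=o(w_t)$, and (A.13) follows from $\Gamma\ge\gamma-o(1)$. Otherwise $\Gamma\to1$, and it follows from the identity

$$(w-d)^2=\chi w^2-(\lambda-1)d^2+(1-\chi)(w-\lambda d)^2.$$

Summing (A.11) gives $\mathcal D\le Td^2+b\mathcal W+o(\mathcal S)$. Now iterate the equality in (A.4), and use (A.10), (A.13) and $b\lambda=\chi$:

$$\begin{aligned}2\Omega&\le(b-\chi)\mathcal W+(\lambda-1)\mathcal D-(\gamma-\chi)\mathcal E+o(\mathcal S)\\&\le(\lambda-1)Td^2-(\gamma-\chi)\mathcal E+o(\mathcal S).\end{aligned}$$

Comparison with Lemma A.3(a) shows that $\mathcal E=o(\mathcal S)$. Hence $\mathcal W\le\lambda^2\mathcal D+o(\mathcal S)$, and so $(1-b\lambda^2)\mathcal D\le Td^2+o(\mathcal S)$. Since $b\lambda^2=\chi/(1-\chi)<1$, we conclude that $\mathcal S=O(T\rho^2)$. Q.E.D.

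LEMMA A.5. *For a quiet sequence with index $b\le b^\circ$, under optimal policies, $J_\infty/J\to1$ in probability.*

PROOF. *The case $b<b^\circ$.* Put

$$\omega=(\sqrt J|d|)^{3/4}+(J^2/n)^{1/2}+J^{-1/2},$$

which tends to zero. Let $\sigma$ be the first date at which

$$J_t>(1+\sqrt\omega)J,\qquad\text{or}\qquad Jd_t^2>\sqrt\omega,\qquad\text{or}\qquad |m_t-m|>J^{-1/3}.$$

Any selection of states visited before $\sigma$ is quiet with index $b$. The exit time $\tau$, recomputed from such a state, does not precede $\sigma$. Let $\eta_t,\rho_t$ be the values of $\eta,\rho$ at $z_t$. Then $\eta_s\le2\eta_t$ for $t\le s<\sigma$.

Divide time into blocks starting at $t_i=iN$, where $N=\lceil J^2\rceil$. Each block is covered by $O(J^2/T)$ intervals of length $\lceil T\rceil$. Apply Lemma A.4 at the start of each interval and add the results. This verifies the hypothesis of Lemma A.2 for each block, stopped at $\sigma$, uniformly over its starting states.

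The random product in Lemma A.2 satisfies

$$E|\Pi_N|^{3/4}\to\exp(-3\lambda^2A^2/32)<1.$$

Put $u_i=E[(\sqrt J\rho_{t_i})^{3/4};t_i<\sigma]$. Lemma A.2 and subadditivity of the power $3/4$ give, for a fixed $\vartheta<1$ and all sufficiently late terms of the sequence,

$$u_{i+1}\le\vartheta u_i+C(n/J^2+i)^{-3/2}\qquad(i\ge0).$$

Thus $\sum_iu_i\le C\omega$. Before $\sigma$ we have $\sqrt J\rho_t\le1$, so also $\sum_iE[J\rho_{t_i}^2;t_i<\sigma]\le C\omega$. Sum the last two conclusions of Lemma A.2 over the blocks, and use (A.9), to get

$$E\sup_{t\le\sigma}Jd_t^2\le C\omega,\qquad E(J_\sigma-J)\le CJ\omega.$$

By Markov's inequality and (A.3), $P(\sigma<\infty)\le C\sqrt\omega+CJ^{-1/3}\to0$.

*The case $b=b^\circ$.* Fix $\epsilon\in(0,1)$. Let $\sigma$ be the lesser of $\tau$ and the first date with $J_t\ge(1+\epsilon)J$. Then $\sum_{t<\sigma}w_t^2\le CJ$, and (A.8) gives

$$E\sum_{t<\sigma}|e_t|\le C\big(\sqrt{J/n}+1/J+J/n\big)=o(J^{-1/2}).$$

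A martingale with conditionally normal increments can be realized, on an enlarged space, as a Brownian motion $\mathbb B$ sampled at its cumulative conditional variances. Thus, uniformly for $t\le\sigma$,

$$\sqrt Jd_t=\mathbb B(s_t)+o_P(1),\qquad s_t=J\sum_{j<t}a_j^2w_j^2=A^2(1-J/J_t)+o(1).$$

The increments of $s_t$ are $O(1/J)$.

On $\{J_\infty>(1+\epsilon)J\}$, apart from an event of vanishing probability, the clock $s_t$ passes $A^2\epsilon/3$ before $\sigma$. Brownian motion has a zero in $[\epsilon',A^2\epsilon/3]$ with probability tending to one as $\epsilon'\downarrow0$. Fix a small $\epsilon'$. By continuity of $\mathbb B$, there is a deterministic $\zeta\to0$ with the following property. When both events occur, except with vanishing probability, some $t<\sigma$ satisfies

$$J_t\ge\big(1+\epsilon'/(2A^2)\big)J,\qquad Jd_t^2\le\zeta.$$

Stop at the first such date. Every selection of the resulting states has a quiet subsequence with index below $b^\circ$. The first case then gives $J_\infty\le(1+2\epsilon)J$ with conditional probability tending to one. Let $\epsilon'\downarrow0$. Since $\epsilon$ was arbitrary, the lemma follows. Q.E.D.

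*Reaching a Quiet State.*

LEMMA A.6. *Suppose that $T\to\infty$ and that the initial states satisfy*

$$m\to\theta^\circ,\qquad n\asymp T,\qquad J\asymp\sqrt T,\qquad \bar x-x^*(m)=O(T^{-1/4}).$$

*Under optimal policies, $J_\infty/\sqrt T$ is bounded in probability, and $TA^2/J_\infty^2\le b^\circ+o_P(1)$.*

PROOF. Let $\sigma_0$ be the first date at which the state is not local, and put $\mathcal C=\sum_{t<\sigma_0}(x_t-g_t)^2$. By (A.5) and (A.6),

$$E\mathcal C+E\sum_t\Omega_t/T\le C\sqrt T. \tag{A.14}$$

By (A.3), $\sup_t|m_t-\theta^\circ|$ and $\sup_t|g_t-x^\circ|$ tend to zero in probability. Since $\bar x_t$ is a weighted average of $\bar x$ and past actions,

$$\sup_{t\le\sigma_0}|\bar x_t-x^\circ|\le|\bar x-x^\circ|+\sup_t|g_t-x^\circ|+\sqrt{\mathcal C/n}=o_P(1).$$

Therefore $P(\sigma_0<\infty)\to0$.

*Step 1.* Fix $\epsilon>0$. Let $\sigma$ be the lesser of $\sigma_0$ and the first date with $J_t^2\le\epsilon n_t$. We show that $\sigma=O_P(T)$. Constants in this step may depend on $\epsilon$.

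Take integers $L,L'\ge2$, and put $N=\lceil LT\rceil$ and $\Psi_t=n_t(g_t-\bar x_t)$. For $t<\sigma$,

$$E_t(g_t-G(\theta,0))^2\le C/J_t\le C/\sqrt{n_t}.$$

Sum (A.2) with $x=G(\theta,0)$, and use (A.14). This gives

$$E[J_N+\Psi_N^2/N;\ \sigma>N]\le C\sqrt N, \tag{A.15}$$

with $C$ independent of $L$.

The updating formulas give the identity

$$\Psi_{t+1}=\Psi_t+n_{t+1}(g_{t+1}-g_t)-(x_t-g_t).$$

Substitute (A.7) and $w_t=\Psi_t/n_t+(x_t-g_t)+B_tJ_t/n_t$. For $N\le t<\sigma\wedge L'N$, we obtain $\Psi_{t+1}=\Psi_t(1+c_t\xi_t)+\tilde e_t$. Here $c_t=a_tn_{t+1}/n_t$ satisfies $|c_t|\le C/\sqrt N$, and

$$\tilde e_t=n_{t+1}a_t\Big(x_t-g_t+\frac{B_tJ_t}{n_t}\Big)\xi_t-(x_t-g_t)+O\big(n_t|K_t|^2(1+\xi_t^2)\big).$$

Set $c_t=\tilde e_t=0$ at all other dates.

Treat the three terms of $\tilde e_t$ by Doob's inequality, by Cauchy–Schwarz, and by Lemma A.1(a) with (A.3), respectively. The maximal partial sum of the $\tilde e_t$ then has second moment at most $C_{L'}N(1+E\mathcal C)$. Put $\tilde\Pi_t=\prod_{s<t}(1+c_s\xi_s)$. Lemma A.1(b) and (A.14) yield

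$$E\Big[\max_{N\le t\le\sigma\wedge L'N}(\Psi_t-\Psi_N\tilde\Pi_t)^2;\ \sigma>N\Big]\le C_{L'}N^{3/2}/\sqrt L. \tag{A.16}$$

Replacing $\xi_t$ by $\xi_t1_{\{|\xi_t|\le\log N\}}$ changes $\tilde\Pi$ with vanishing probability and makes it a positive martingale. Hence $P(\max_t|\tilde\Pi_t|>y)\le1/y+o(1)$ for $y\ge1$.

Finally, $v_t=\Psi_t/n_t+(x_t-g_t)$. On $\{\sigma>L'N\}$, therefore,

$$\sqrt{\epsilon L'N}\le J_{L'N}\le J_N+\frac CN\max_{N\le t\le L'N}\Psi_t^2+2\mathcal C.$$

Markov's inequality and (A.14)–(A.16) now give

$$\limsup P(\sigma>L'N)\le\frac1y+\frac{Cy^2}{\sqrt{L'}}+\frac{C_{L'}}{\sqrt L}.$$

Choose $y$, then $L'$, then $L$ large. This proves the claim.

*Step 2.* Put $Q_t=J_t^2/n_t+J_td_t^2+\Omega_t/J_t$. For $\epsilon_1>0$, let $\sigma_1$ be the first date with $Q_t\le\epsilon_1$. We show that $\sigma_1=O_P(T)$. Constants no longer depend on $\epsilon$.

Work on $\{\sigma<\sigma_0=\infty\}$, with $\epsilon$ small enough that $n_\sigma\ge J^2/\epsilon\ge4n$. Consider the dates $t<\sigma$ with $n_t\ge n_\sigma/2$. There are at least $n_\sigma/3$ of them, and $J_t^2/n_t\le2\epsilon$ at each. Since $d_t=v_t-(x_t-g_t)+B_tJ_t/n_t$, the sum of $d_t^2$ over these dates is at most $C(J_\sigma+\mathcal C)$. The average of $Q_t$ over them is consequently at most

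$$C\epsilon\Big(1+\frac{\mathcal C}{J}+\frac{\sum_t\Omega_t}{J^3}\Big).$$

The expression in parentheses has bounded expectation, by (A.14). Thus $P(\sigma_1>\sigma)\le C\epsilon/\epsilon_1+o(1)$. Since $\epsilon$ is arbitrary, Step 1 proves the claim.

*Step 3.* Fix $\zeta>0$. For sufficiently small $\epsilon_1$ and large $T$, every later state with $|m_t-\theta^\circ|$, $|\bar x_t-x^\circ|$ and $Q_t$ at most $\epsilon_1$ satisfies

$$TA^2/J_t^2\le b^\circ+\zeta,\qquad P(J_\infty>2J_t\mid\mathcal F_t)\le\zeta.$$

Otherwise, since $J_t\ge J\asymp\sqrt T$, we could select a quiet sequence of counterexamples with $\Omega_t/J_t\to0$. Its index would be at most $b^\circ$ by Lemma A.3(b), and Lemma A.5 would give a contradiction.

Apply these two inequalities at $\sigma_1$. Since $J_{\sigma_1}^2\le\epsilon_1n_{\sigma_1}=O_P(T)$ and $J_\infty\ge J_{\sigma_1}$, both conclusions follow. Q.E.D.

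PROOF OF THEOREM 4.1. Return to the original date zero, keeping the normal reference prior. Put $\tilde R^*(\theta)=\max_x\tilde R(x,\theta)$.

Consider alternating between two distinct actions for $j=2\lceil\sqrt T\rceil$ periods, and then repeating the myopic action of date $j$. The matrix $\Sigma_j$ is deterministic and $O(1/j)$, so $M_j=\tilde R^*(m_j)+O(1/j)$. The law of $m_j$ is $N(0,\Sigma_0-\Sigma_j)$, which is within $O(1/j)$ of the prior in total variation. Hence $ED_j=O(1/j)$. An optimal policy does at least as well as this one, and so satisfies

$$E\sum_t\delta^t[\tilde R^*(\theta)-\tilde R(x_t,\theta)]\le C(j+T/j)\le C\sqrt T. \tag{A.17}$$

Fix a compact $\mathcal K\subset\Theta^*$, and put $t_0=\lceil T\rceil$. For $\theta\in\mathcal K$, the loss in (A.17) is at least a positive constant times $(x_t-x^*)^2$. By (A.2), on $\{\theta\in\mathcal K\}$,

$$J_{t_0}=O_P(\sqrt T),\qquad \bar x_{t_0}-x^*(\theta)=O_P(T^{-1/4}).$$

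We also need a lower bound on $J_{t_0}$. The first-order condition says that $\beta=\Phi(x^*,\alpha+\beta x^*)$, where $\Phi=-U_x/U_y$ is Lipschitz near the relevant compact set. If $\theta\in\mathcal K$ and $|\bar x_{t_0}-x^*|\le C'T^{-1/4}$, it follows that

$$|\beta-\Phi(\bar x_{t_0},\alpha+\beta\bar x_{t_0})|\le C''T^{-1/4}.$$

Given $\mathcal F_{t_0}$ and $\alpha+\beta\bar x_{t_0}$, the slope is normal with variance $1/J_{t_0}$. The probability that this inequality holds and $J_{t_0}\le\epsilon\sqrt T$ is therefore at most $C''\sqrt\epsilon$. So $\sqrt T/J_{t_0}=O_P(1)$ on $\{\theta\in\mathcal K\}$, and hence $m_{t_0}-\theta=O_P(T^{-1/4})$ there.

Outside an event of arbitrarily small probability, every selection of these states $z_{t_0}$ has a subsequence satisfying the hypotheses of Lemma A.6 for some $\theta^\circ\in\mathcal K$. We conclude that, on $\{\theta\in\mathcal K\}$,

$$J_\infty=O_P(\sqrt T),\qquad \frac{J_\infty}{\sqrt T}\ge\frac{|q|}{h\sqrt{\gamma(1-\gamma)}}-o_P(1). \tag{A.18}$$

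On $\{J_\infty<\infty\}$ we have $\sum v_t^2<\infty$. By Cauchy–Schwarz, $\bar x_t$ and $x_t$ then converge to the same limit, and

$$n_t(\bar x_t-x_\infty)^2\le\sum_{s\ge t}v_s^2\to0.$$

Thus (A.2) gives $J_\infty=S_\delta+c(1+x_\infty^2)$. The limiting posterior is normal, and

$$m_\infty-\theta=(-x_\infty,1)'Z_\delta/\sqrt{J_\infty},$$

where $Z_\delta$ is standard normal given $\mathcal F_\infty$. By (A.5), $\ell_t\to0$, so $x_\infty$ maximizes the limiting reward. On $\{\theta\in\mathcal K\}$ this gives $x_\infty=x^*(m_\infty)+O_P(T^{-1/2})$. A Taylor expansion then yields

$$x_\infty-x^*(\theta)=\frac qh\frac{Z_\delta}{\sqrt{J_\infty}}+O_P(T^{-1/2}). \tag{A.19}$$

It remains to restore the original prior. The original probability law has bounded density $\varphi(\theta)$ relative to the reference law, so (A.18) and (A.19) remain valid. Exhausting $\Theta^*$ by compact sets shows that, conditional on $\theta\in\Theta^*$, the triple $(\theta,J_\infty/\sqrt T,Z_\delta)$ is asymptotically tight in $\Theta^*\times(0,\infty)\times\mathbb R$.

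Let $F$ be continuous with compact support in this set. Its expectation under the original law equals the reference expectation

$$E[\varphi(\theta)F(\theta,J_\infty/\sqrt T,Z_\delta)]=E[\varphi(m_\infty)F(m_\infty,J_\infty/\sqrt T,Z_\delta)]+o(1).$$

The equality holds because $|m_\infty-\theta|\le CT^{-1/4}$ whenever either integrand is nonzero. Conditioning on $\mathcal F_\infty$ shows that, in any limit law, the third coordinate is standard normal and independent of the first two.

Define $\Lambda$ as $h/|q|$ times the second coordinate, and absorb the sign of $q$ into $Z$. Then (A.18) and (A.19) give (4.1) and (4.2). Q.E.D.

PROOF OF COROLLARY 4.2. In every limit law, the last coordinate of (4.1) is almost surely finite and nonzero. This proves the first claim.

The expected loss at date $t$ equals $E(D_t+\ell_t)$ under the reference law. Since $M_t$ is a submartingale, $ED_t$ decreases, and $E\ell_t\to0$ by (A.5). Thus $\mathcal L_\delta=\inf_tED_t$, and (A.17) gives $T\mathcal L_\delta\le C\sqrt T$.

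For the lower bound, choose a compact set of regular parameters with positive prior probability. On it, the loss from an action $x$ is at least a positive constant times $(x-x^*)^2$. The first claim and Fatou's lemma give $\mathcal L_\delta\ge C^{-1}\sqrt{1-\delta}$. Q.E.D.
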